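\documentclass[preprint,authoryear]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tA}{\tilde{A}}

\begin{document}

\begin{frontmatter}
\title{Testing for subsphericity without the spiked model: effective dimension and a sharp oracle inequality for Gaussian data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sequential testing for subsphericity is a standard way of choosing the number of principal components. Its theory assumes that all but a few population eigenvalues are equal. We determine what it does for Gaussian data with an arbitrary positive-definite covariance matrix, when $n$ and $p$ diverge at arbitrary relative rates. The answer is governed by a population index $\kappa$. One-sided forward testing at a fixed level returns a bounded dimension if $\kappa$ is bounded, and a positive fraction of $\min(n,p)$ if $\kappa$ is at least of that order. Our main results concern the whole intermediate range $1\ll\kappa\ll\min(n,p)$. There, for dimensions of order $o(\min(n,p))$, the test statistic plus twice the tested dimension estimates the true invariant quadratic loss of the fitted principal subspace. Forward testing is ratio-consistent for an explicit effective dimension, and its loss is asymptotically at most $27/25$ times that of the best of these dimensions. The constant $27/25$ is attained.
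\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

Principal component analysis (PCA) requires a decision on how many components to keep. A classical rule is to add components until the remaining ones look like spherical noise. Let $S$ be the sample covariance matrix of $n$ observations on $p$ variables and put $N=n-1$. For a $p\times p$ matrix $A$ with eigenvalues $\phi_1(A)\ge\cdots\ge\phi_p(A)\ge 0$, define
\begin{align*}
T_k(A)=\frac{(p-k)\sum_{j>k}\phi_j(A)^2}{\{\sum_{j>k}\phi_j(A)\}^2}-1,
\qquad g_k=(N-k)T_k(S)-(p-k).
\end{align*}
Given a constant $c\ge0$, one-sided \emph{forward testing} selects
\begin{align}\label{eq:dhat}
\hat d=\min\{k\ge 0: g_k\le c\}.
\end{align}
The minimum exists because $g_k=-1$ at $k=\min(N,p)-1$.

The justification of this rule rests on the spiked model, in which the last $p-d$ population eigenvalues are equal. For fixed $p$, see \citet{NOT}. For Gaussian data with fixed $d$ and diverging spikes, \citet{Schott} proved that $g_d\rightsquigarrow\mathcal N(1,4)$ when $n$ and $p$ are proportional, building on \citet{LW}. \citet{Virta}, building on \citet{BD}, treated $p/n\to0$ and $p/n\to\infty$. He also showed that forward testing with diverging critical values recovers $d$ if the spikes grow fast enough.

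For real data, such as the log-periodograms analysed by \citet{Virta}, there is little reason to expect any two population eigenvalues to be equal. Then there is no small $d$ to recover, and the hypotheses being tested are false. The procedure still returns a number. We ask what this number estimates and whether it is a good number of components to keep.

We answer these questions for Gaussian data, with no condition on $p/n$, on eigenvalue gaps or on the size of the largest eigenvalues. The sharp results require that a population index $\kappa$, defined below, diverges more slowly than $\min(n,p)$. Under this condition, Section~\ref{sec:theory} shows that $g_k+2k$ estimates the loss of the fitted $k$-dimensional subspace for $k=o(\min(n,p))$. It thus plays for PCA the role that $C_p$ \citep{Mallows} plays in regression. Section~\ref{sec:dim} identifies the quantity that $\hat d$ estimates, proves a sharp oracle inequality, and finds the order of $\hat d$ when the condition on $\kappa$ fails. Section~\ref{sec:ex} gives examples and Section~\ref{sec:disc} discusses limitations. All proofs are in the Appendix.

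\section{The test statistic under an arbitrary covariance matrix}\label{sec:theory}

All quantities may depend on $n$, and we mostly suppress this. Write
\begin{align*}
m=\min(N,p),\qquad M=\max(N,p),\qquad s=\sqrt{p/N}.
\end{align*}

\begin{assumption}\label{a:gauss}
The data are $n$ independent $\mathcal N_p(\mu,\Sigma)$ vectors, where $\Sigma$ has eigenvalues $\lambda_1\ge\cdots\ge\lambda_p>0$, and $m\to\infty$.
\end{assumption}

The population misfit of the model with $k$ spikes is $T_k(\Sigma)$. Balancing it against the dimension gives
\begin{align}\label{eq:kappa}
\kappa=\min_{0\le k<p}\{k+NT_k(\Sigma)\}.
\end{align}
In a model with $d$ spikes, $\kappa\le d$. Let $k_0$ be the smallest minimizer in \eqref{eq:kappa}, and let $\sigma^2$ be the mean of $\lambda_{k_0+1},\ldots,\lambda_p$. We standardize the eigenvalues as
\begin{align*}
h_j=(\lambda_j/\sigma^2-1)/s,\qquad j=1,\ldots,p .
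\end{align*}
On this scale the phase transition of \citet{BBP} is at $h=1$.

\begin{assumption}\label{a:kappa}
$\kappa\to\infty$ and $\kappa/m\to0$.
\end{assumption}

By Theorem~\ref{t:dim} below, Assumption~\ref{a:kappa} holds if and only if $\hat d\to_p\infty$ and $\hat d/m\to_p0$. It is therefore exactly the situation where the procedure keeps many components but only a small fraction of those available.

We next define the loss of a $k$-dimensional subspace $\mathcal U\subset\mathbb R^p$. Partition $\Sigma$ in an orthonormal basis whose first $k$ vectors span $\mathcal U$. Then $\Sigma_{22\cdot1}=\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12}$ is the conditional covariance matrix of the discarded components of a new observation, given the retained ones. Put
\begin{align}\label{eq:loss}
\frac{L(\mathcal U)}{N}=\left\{\frac{(p-k)\tr(\Sigma_{22\cdot1}^2)}{(\tr\Sigma_{22\cdot1})^2}-1\right\}
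+\frac{2(p-k)\tr(\Sigma_{22\cdot1}\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12})}{(\tr\Sigma_{22\cdot1})^2}.
\end{align}
The first term is the true nonsphericity of what is left, and the second measures the dependence between retained and discarded components. The loss vanishes if and only if $\Sigma$ acts as a scalar on $\mathcal U^\perp$.

This loss is equivalent to the invariant quadratic loss for the precision matrix. Let $\mathcal M(\mathcal U)$ be the linear space of symmetric matrices that act as a scalar on $\mathcal U^\perp$. We verify in \ref{app:prelim} that
\begin{align}\label{eq:quad}
\min_{\Omega\in\mathcal M(\mathcal U)}\tr\{(\Omega\Sigma-I)^2\}=\frac{(p-k)L(\mathcal U)}{N+L(\mathcal U)} .
\end{align}

Let $\hat u_1,\hat u_2,\ldots$ be the ordered unit eigenvectors of $S$, and let
\begin{align*}
L_k=L(\operatorname{span}\{\hat u_1,\ldots,\hat u_k\}).
\end{align*}
This random variable is not observable. Its deterministic counterpart is
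\begin{align*}
\rho_k=\sum_{j\le k}\ell(h_j)+\sum_{j>k}h_j^2,\qquad
\ell(h)=\begin{cases}h^2,&h\le1,\\ 2-h^{-2},&h>1.\end{cases}
\end{align*}
The sequence $\rho_k$ is nonincreasing, with minimum $\rho_*=\sum_j\ell(h_j)$.

\begin{theorem}\label{t:main}
Under Assumptions \ref{a:gauss} and \ref{a:kappa}, for any sequence $K_n=o(m)$,
\begin{align*}
\text{i)}\quad&\max_{0\le k\le K_n}\frac{|g_k+2k-L_k|}{L_k+k}\to_p0,\\
\text{ii)}\quad&\max_{0\le k\le K_n}\left|\frac{\min(L_k,m)}{\min(\rho_k,m)}-1\right|\to_p0 .
\end{align*}
\end{theorem}

The correction $2k$ depends neither on $p/n$ nor on the strength of the retained components. They may be arbitrarily strong, critical, or pure noise.

The ingredients of $\rho_k$ are known for a fixed number of spikes. The limits of sample eigenvalues and eigenvectors are due to \citet{BBP}, \citet{Paul} and \citet{BGN}, and we use the secular equation approach of the last paper. \citet{BKYY} also treat eigenvectors at the edge of the bulk. The function $\ell$ is the loss of optimal shrinkage in the semicircle limit \citep{DF}, which extends the work of \citet{DGJ}. The shift $\sum h_j^2$ appears in the power of the sphericity test \citep{OMH}. \citet{Huang} studies perturbations of rank $o(n)$, and \citet{LP} treat general bounded spectra in the proportional regime, on the scale of the whole spectrum.

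Theorem~\ref{t:main} concerns a full-rank and possibly unbounded departure from sphericity. It requires an error of order $o(\kappa)$, however slowly $\kappa$ grows. The main step is Lemma~\ref{l:det}, which describes all the leading eigenvectors together, with errors that do not depend on the size of the eigenvalues.

\section{Dimension estimation and its efficiency}\label{sec:dim}

Define the \emph{effective dimension} of $\Sigma$ at sample size $n$ as
\begin{align*}
d^*=\min\{k\ge0:\rho_k\le2k\}.
\end{align*}
After passing to a subsequence, every sequence of covariance matrices falls under one of the following three cases.

\begin{theorem}\label{t:dim}
Let Assumption \ref{a:gauss} hold and let $c\ge0$ be fixed.
\begin{enumerate}
\item[i)] If $\kappa=\mathcal O(1)$, then $\hat d=\mathcal O_p(1)$.
\item[ii)] If Assumption \ref{a:kappa} holds, then $\hat d/d^*\to_p1$, and $\{1/2-o(1)\}\kappa\le d^*\le\kappa+1$.
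\item[iii)] If $\liminf\kappa/m>0$, then $\mathbb P(\hat d>\eta m)\to1$ for some $\eta>0$.
\end{enumerate}
\end{theorem}

In case ii) the significance level has no first-order effect. Moreover, $d^*$ is in general not the number of eigenvalues above the phase transition. Even so, the choice is close to the best one.

\begin{theorem}\label{t:oracle}
Let Assumptions \ref{a:gauss} and \ref{a:kappa} hold, and let $\kappa\le K_n=o(m)$. Then $L_{\hat d}/(2\hat d)\to_p1$ and
\begin{align*}
L_{\hat d}\le\left\{\frac{27}{25}+o_p(1)\right\}\min_{0\le k\le K_n}L_k .
\end{align*}
For any growth rates of $n$ and $p$, the constant $27/25$ is attained by a spiked model with $d\to\infty$ equal spikes, $d=o(m)$, at $h=\sqrt3$.
\end{theorem}

The remaining eight per cent can be reduced at will by using $g_k$ as a selection criterion.

\begin{corollary}\label{c:pen}
In the setting of Theorem \ref{t:oracle}, fix $\varepsilon>0$ and let $\tilde d$ minimize $g_k+(2+\varepsilon)k$ over $0\le k\le K_n$. Then $L_{\tilde d}\le\{1+\varepsilon+o_p(1)\}\min_{k\le K_n}L_k$.
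\end{corollary}

The minimum in \eqref{eq:quad} uses the unknown $\Sigma$, but an estimator attains it asymptotically. Let
\begin{align*}
\hat\sigma^2=\frac{N\sum_{j>\hat d}\phi_j(S)}{(N-\hat d)(p-\hat d)},\qquad
z(h)=(1+sh)(1+s/h).
\end{align*}
Let $\check h_j\ge1$ solve $z(\check h_j)=\max\{\phi_j(S)/\hat\sigma^2,z(1)\}$, and put
\begin{align*}
\hat\Omega=\hat\sigma^{-2}\Big\{I-\sum_{j\le\hat d}b(\check h_j)\hat u_j\hat u_j^\top\Big\},\qquad
b(h)=\frac{s(1-h^{-2})(h+s)}{1+sh}.
\end{align*}
This matrix is positive definite if $p\le N$. If $p>N$, it can be indefinite, as can the minimizer in \eqref{eq:quad}.

\begin{theorem}\label{t:est}
In the setting of Theorem \ref{t:oracle},
\begin{align*}
\tr\{(\hat\Omega\Sigma-I)^2\}=\{1+o_p(1)\}\,\frac{2p\hat d}{N}.
\end{align*}
This is at most $27/25+o_p(1)$ times the minimum of $\tr\{(\Omega\Sigma-I)^2\}$ over all $k\le K_n$ and all $\Omega\in\mathcal M(\operatorname{span}\{\hat u_1,\ldots,\hat u_k\})$.
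\end{theorem}

A different criterion built from the same eigenvalue moments was proposed by \citet{NE}. Consistency of information criteria in the spiked model is studied by \citet{BCF} and \citet{DMW}. \citet{DGR} choose the rank by its loss, for a signal of fixed rank in correlated noise. The rule \eqref{eq:dhat} resembles the discrepancy principle in inverse problems, whose oracle properties are studied by \citet{BHR}. There the basis is known, whereas here it is estimated from the same data.

\section{Examples}\label{sec:ex}

Write $\lambda_j=1+se_j$, and let $\bar e$ be the mean of $e_j$ over $j>k_0$. Then $h_j=(e_j-\bar e)/(1+s\bar e)$. In each example below $p\bar e^2=o(\kappa)$, so we may replace $h_j$ by $e_j$ in first-order calculations.

\emph{Many equal spikes.} Let $e_1=\cdots=e_d=h>0$ be fixed and $e_j=0$ otherwise, with $d\to\infty$ and $d=o(m)$. Then $\kappa\asymp d$ and
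\begin{align*}
\hat d/d\to_p\begin{cases}h^2/2,&h\le1,\\ h^4/(1+h^4),&h\ge1.\end{cases}
\end{align*}
Forward testing thus counts a positive fraction of subcritical spikes, although their sample eigenvalues do not leave the bulk. It also misses a positive fraction of supercritical spikes.

\emph{Slightly heterogeneous noise.} Let half of the eigenvalues equal $1+\varepsilon$ and half $1-\varepsilon$, where $N\varepsilon^2\to\infty$ and $N\varepsilon^2=o(m)$. Then $\max_j|h_j|\to0$ and $\rho_k=\rho_*\sim N\varepsilon^2$. Hence $\hat d\sim N\varepsilon^2/2$ in probability, although no component stands out.

\emph{Power-law decay.} Let $e_j=(J/j)^a$ with fixed $a>1/2$, $J\to\infty$ and $J=o(m)$. For $k\asymp J$ we have $NT_k(\Sigma)\sim\sum_{j>k}e_j^2$. Also, $(p-k)T_k(\Sigma)/\{1+T_k(\Sigma)\}=\min_\alpha\sum_{j>k}(\alpha\lambda_j-1)^2$ is nonincreasing in $k$. These facts give $k_0\asymp\kappa\asymp J$. Now
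\begin{align*}
\frac{\rho_*}{J}\to\int_0^\infty\ell(u^{-a})\,du=2+\frac{2}{4a^2-1}>2,
\qquad\text{so}\qquad \frac{\hat d}{J}\to_p\frac{4a^2}{4a^2-1}.
\end{align*}
All supercritical components are kept, and $L_{\hat d}/\rho_*\to_p1$. Forward testing is therefore asymptotically efficient for these spectra.

\section{Discussion}\label{sec:disc}

Outside the spiked model, a value of $\hat d$ should not be read as a number of latent signals. For Gaussian data under Assumption~\ref{a:kappa}, it has two other meanings. It is a nearly optimal number of components for the loss \eqref{eq:loss}, and $2\hat d$ estimates the loss actually incurred.

The results have several limits. The oracle is restricted to dimensions of order $o(m)$. In cases i) and iii) of Theorem~\ref{t:dim} we obtain only the order of $\hat d$. We treat the one-sided rule \eqref{eq:dhat}, and not the two-sided variant that \citet{Virta} recommends in practice. Finally, we assume normality. Apart from the proof of Theorem~\ref{t:dim}~iii), it enters only through the Wishart representation of $S$ and Lemma~\ref{l:prob}, and the rest of the argument is deterministic.

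\appendix

\section{Proofs}

\subsection{Preliminaries}\label{app:prelim}

We write $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The letter $C$ denotes constants.

Given $\mathcal U$, let $\Pi$ be the orthogonal projection onto $\Sigma^{1/2}\mathcal U$, and put $X=\Sigma-\Pi\Sigma\Pi$. The matrix $\Sigma^{1/2}(I-\Pi)\Sigma^{1/2}$ is $\Sigma_{22\cdot1}$ padded with zeros. Hence $\tr X=\tr\Sigma_{22\cdot1}$ and $\|X\|_F^2=2\tr(\Sigma_{22\cdot1}\Sigma_{22})-\tr(\Sigma_{22\cdot1}^2)$, which gives
\begin{align}\label{eq:lossPi}
L(\mathcal U)/N=(p-k)\|X\|_F^2/(\tr X)^2-1 .
\end{align}
As $\Omega$ ranges over $\mathcal M(\mathcal U)$, the matrix $\Sigma^{1/2}\Omega\Sigma^{1/2}$ ranges over $a\Sigma+\Pi X_0\Pi$ with $a$ real and $X_0$ symmetric. The left side of \eqref{eq:quad} is thus $\min_a\|aX-(I-\Pi)\|_F^2=p-k-(\tr X)^2/\|X\|_F^2$. This proves \eqref{eq:quad}.

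Since $S$ has exactly $m$ positive eigenvalues,
\begin{align}\label{eq:gv}
g_k=(M-k)v_k-(m-k),
\end{align}
where $v_k$ is the squared coefficient of variation of $\phi_{k+1}(S),\ldots,\phi_m(S)$.

We use the following standard facts. In the first three, $Z$ has independent standard normal entries.
\begin{enumerate}
\item[(F1)] If $Z$ is $N\times p$, its $m$ singular values lie in $[\sqrt M-\sqrt m-u,\sqrt M+\sqrt m+u]$ with probability at least $1-2e^{-u^2/2}$ \citep{DS}.
\item[(F2)] Let $l_1,\ldots,l_m$ be the squares of these singular values, and let $m/M\to y\in[0,1]$. The empirical law of $(l_i-N-p)/\sqrt{Np}$ converges in probability to the density $\sqrt{4-x^2}/\{2\pi(1+y+\sqrt y\,x)\}$ on $[-2,2]$ \citep{MP,BY}.
\item[(F3)] If $Z$ has $a$ rows and $\Lambda$ is a fixed symmetric matrix, then
$\|Z\Lambda Z^\top-(\tr\Lambda)I_a\|\le C(\sqrt a\|\Lambda\|_F+a\|\Lambda\|)$
with probability at least $1-2e^{-a}$. This is Bernstein's inequality on a $1/4$-net of the sphere \citep{Vershynin}.
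\item[(F4)] For symmetric $X$ and positive-definite $G$, $\phi_i(G^{1/2}XG^{1/2})$ is $\phi_i(X)$ times a number between the extreme eigenvalues of $G$ \citep[Ostrowski's theorem,][]{HJ}.
\end{enumerate}

Except in the proof of Theorem \ref{t:dim} iii), we assume $\kappa=o(m)$ and use the following notation. By invariance, take $\Sigma=I+sA$ with $A=\diag(h_1,\ldots,h_p)$. The definition of $k_0$ gives
\begin{align}\label{eq:tail}
\sum_{j>k_0}h_j=0,\qquad \sum_{j>k_0}h_j^2\le\kappa-k_0 .
\end{align}
Fix integers $r\to\infty$ with $5\kappa\le r=o(m)$, so that $h_{r+1}\le1/2$. Enlarging $K_n$ if needed, assume $K_n\ge r$. Choose integers $q$ with $K_n=o(q)$ and $q=o(m)$.

Block 1 consists of the coordinates $1,\ldots,K_n$ and the $q-K_n$ other coordinates with the largest $|h_j|$. Block 2 is the rest. Writing $A=A_1\oplus A_2$, we get from \eqref{eq:tail}
\begin{align}\label{eq:A2}
K_n\|A_2\|^2=o(r),\qquad\|A_2\|_F^2\le r,\qquad|\tr A_2|\le\sqrt{qr}.
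\end{align}
Let $A_0$ be $A$ with $h_1,\ldots,h_r$ replaced by zeros. Then $\|A_0\|_F^2\le r$ and $|\tr A_0|\le r$.

Write $S=\Sigma^{1/2}Y^\top Y\Sigma^{1/2}$, where $Y=Z/\sqrt N=(Y_1,Y_2)$ is $N\times p$. On the $m$-dimensional column space of $Y$, define
\begin{align*}
H_0=\{YY^\top-(1+s^2)I\}/s,\quad H_1=H_0+Y_2A_2Y_2^\top,\quad H=H_0+YAY^\top .
\end{align*}
The eigenvalues of $H$ are $x_i=\{\phi_i(S)-1-s^2\}/s$, $i\le m$. With $G=Y_1^\top Y_1$, $Q=Y_1G^{-1/2}$ and $\tA=G^{1/2}A_1G^{1/2}$, we have
\begin{align*}
H=H_1+Q\tA Q^\top,\qquad Q^\top Q=I_q .
\end{align*}
Finally, put $y=m/M$ and let $\nu$ be the semicircle law on $[-2,2]$.

\subsection{Auxiliary lemmas}

\begin{lemma}\label{l:prob}
The following hold.
\begin{enumerate}
\item[a)] $\|H_0\|\le2+o_p(1)$ and $\phi_{2q}(H_0)\to_p2$.
\item[b)] $\|H_1-H_0\|+\|A_2Y_2^\top\|\to_p0$, $\|G-I\|=o_p(\min(1,s))$, and $\|Q^\top Y_2Y_2^\top Q-s^2I\|=o_p(s^2)$.
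\item[c)] $\|Q^\top f(H_1)Q-(\int f\,d\nu)I\|\to_p0$ for every polynomial $f$.
\item[d)] $\tr H_1=-m\sqrt y+\tr A_2+o_p(r)$ and
$\|H_0+YA_0Y^\top\|_F^2=m(1+y)+\|A_0\|_F^2+o_p(r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $y$ converges. Part a) follows from (F1) and (F2). Part b) follows from \eqref{eq:A2} and (F3), applied with $\Lambda=A_2$, $A_2^2$, $I_N$ and $I_{p-q}$. In the last case we use that $\sqrt N Q^\top Y_2$ is standard normal, because $Q$ and $Y_2$ are independent.

For c), the matrix $F=Y^\top f(H_0)Y$ has an orthogonally invariant law, rank at most $m$, and norm $\mathcal O_p(p/m)$. Its first diagonal block has the law of $(\Xi^\top\Xi)^{-1/2}\Xi^\top F\Xi(\Xi^\top\Xi)^{-1/2}$, where $\Xi$ is an independent $p\times q$ standard normal matrix. By (F3), this block is within $\mathcal O_p(\sqrt{q/m})$ of $p^{-1}(\tr F)I$. By (F1) and (F2),
\begin{align*}
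p^{-1}\tr F=m^{-1}\tr[\{(1+y)I+\sqrt yH_0\}f(H_0)]\to_p\textstyle\int f\,d\nu .
\end{align*}
Part b) lets us replace $(Y_1,H_0)$ by $(Q,H_1)$.

The first claim in d) holds because $\tr H_1$ has mean $-m\sqrt y+\tr A_2$ and bounded variance. For the second, we treat the three terms of the square separately.

Wishart moments give $\mathbb E\|H_0\|_F^2=m(1+y)+1$. The gradient of $\|H_0\|_F^2$ in $Z$ is $4H_0Z/\sqrt{Np}$. By (F1) and the Gaussian Poincar\'e inequality, the variance is bounded.

The cross term is $2\tr(A_0F)$ with $F=Y^\top H_0Y$. Given the spectrum of $F$, the variable $\tr(A_0F)$ has mean $\tr A_0\tr F/p=o_p(r)$. Its conditional variance is at most $2\|A_0\|_F^2\|F\|_F^2/\{(p-1)(p+2)\}=\mathcal O_p(r/m)$.

Lastly, let $y_j$ be the columns of $Y$ and put $e_{ij}=(y_i^\top y_j)^2-|y_i|^2|y_j|^2/N$. With sums over indices larger than $r$,
\begin{align*}
\|YA_0Y^\top\|_F^2=\Big(1-\frac1N\Big)\sum_jh_j^2|y_j|^4+\frac1N\Big(\sum_jh_j|y_j|^2\Big)^2+\sum_{i\ne j}h_ih_je_{ij}.
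\end{align*}
The first term is $\|A_0\|_F^2+o_p(r)$ and the second is $\mathcal O_p(r^2/N)$. The $e_{ij}$, $i<j$, are centered and uncorrelated with variance $\mathcal O(N^{-2})$. So the third term is $\mathcal O_p(r/N)$.
\end{proof}

Every subsequence has a further subsequence along which the countably many statements of Lemma~\ref{l:prob} hold almost surely. We may therefore argue deterministically, with $o$ in place of $o_p$.

Write $X\approx X_0$ if $\|X-X_0\|\to0$, and $X\simeq X_0$ if $\|X-X_0\|_F=o(\sqrt r)$. If $X\approx0$, then $X\simeq0$ whenever $X$ has rank $\mathcal O(r)$, and $X_0X\simeq0$ whenever $\|X_0\|_F^2=\mathcal O(r)$. Define
\begin{align*}
\chi(h)=(1-h^{-2})1\{h>1\},\qquad\xi(h)=h\chi(h),\qquad\tA^\flat=\tA-\xi(\tA).
\end{align*}
Then
\begin{align}\label{eq:ell}
\ell(h)=h^2-\xi(h)^2=\{h-\xi(h)\}^2+2\chi(h).
\end{align}
By (F4), $\phi_{r+1}(\tA)\le1$ eventually, and $\|\tA^\flat\|_F^2=\mathcal O(r)$.

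Let $V$ contain the first $q$ unit eigenvectors of $H$. For $i\le q$, let $\hat h_i\ge1$ solve $\hat h_i+1/\hat h_i=\max(x_i,2)$. Put $t_i=1/\hat h_i$ and $t=\diag(t_1,\ldots,t_q)$. Define $U$ and $B$ by
\begin{align*}
U=Q^\top V,\qquad V=QU+Bt,
\end{align*}
so that $Q^\top B=0$. The subscript $r$ on $U$, $V$, $B$ and $W$ below selects the first $r$ columns, and $t_{[r]}=\diag(t_1,\ldots,t_r)$.

\begin{lemma}\label{l:det}
With no bound on $\|\tA\|$, the following hold.
\begin{enumerate}
\item[a)] $x_q\ge2-o(1)$, and $\hat h_i/\max\{\phi_i(\tA),1\}\to1$ uniformly in $i\le q$.
\item[b)] $\tA U\approx Ut^{-1}$, $U^\top U\approx I-t^2$, $B^\top B\approx I$, $Q^\top H_1B\approx U$, and $H_1V\approx QUt+B(I+t^2)$.
\item[c)] $\tA^\flat U_r\simeq U_rt_{[r]}$ and $\xi(\tA)\simeq U_rt_{[r]}^{-1}U_r^\top$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $z\notin[-2,2]$, let $\omega=\omega(z)$ solve $\omega+1/\omega=z$ with $|\omega|>1$. Polynomial approximation and Lemma~\ref{l:prob} give $\Gamma:=Q^\top(z-H_1)^{-1}Q\approx\omega^{-1}I$ for each fixed $z$. For nonreal $z$, the resolvent identity yields
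\begin{align}\label{eq:res}
\begin{split}
Q^\top(z-H)^{-1}Q&=(\Gamma^{-1}-\tA)^{-1}\approx(\omega-\tA)^{-1},\\
\tA Q^\top(z-H)^{-1}Q\tA&=\Gamma^{-1}(\Gamma^{-1}-\tA)^{-1}\Gamma^{-1}-\Gamma^{-1}-\tA .
\end{split}
\end{align}
The approximation holds because $\|(\omega-\tA)^{-1}\|\le1/|\operatorname{Im}\omega|$.

\emph{Part a).} Interlacing gives $x_q\ge\phi_{2q}(H_1)\to2$. For fixed real $z>2$, Sylvester's law of inertia shows that $H$ has as many eigenvalues above $z$ as $\tA-\Gamma^{-1}$ has positive eigenvalues. Using a finite grid of values of $z$ proves the claim uniformly over those $i$ with $\phi_i(\tA)\le a$, for any fixed $a$. For the other $i$, Weyl's inequality gives $|x_i-\phi_i(\tA)|\le3$. Now let $a\to\infty$.

\emph{Part b).} Put $\mathbf x=\diag(x_1,\ldots,x_q)$, so that $\mathbf x\approx t+t^{-1}$. The eigenvalue equation gives
\begin{align}\label{eq:eig}
V\mathbf x=H_1V+Q\tA U,\qquad\tA U=U\mathbf x-Q^\top H_1V .
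\end{align}
In particular $\Psi=\tA Ut$ is bounded. Fix a small $\varepsilon>0$. Call a column inner if $x_i\le2+\varepsilon$, and outer otherwise.

At $z=2+\mathrm i\varepsilon$ we have $\operatorname{Im}\omega\ge\sqrt\varepsilon/C$. Eventually $V_{\rm in}V_{\rm in}^\top\preceq-2\varepsilon\operatorname{Im}(z-H)^{-1}$. Taking imaginary parts in \eqref{eq:res} shows that $\|U_{\rm in}\|+\|\tA U_{\rm in}\|\le C\varepsilon^{1/4}$. By \eqref{eq:eig}, the same bound holds for $\|Q^\top H_1V_{\rm in}\|$. Also $\|I-t_{\rm in}^2\|\le C\sqrt\varepsilon$.

Let $P_0=1$, $P_1(x)=x,\ldots$ be the orthonormal polynomials of $\nu$. Their generating function is $(u+1/u-x)^{-1}=\sum_{a\ge0}u^{a+1}P_a(x)$. Solving \eqref{eq:eig} column by column gives
\begin{align*}
V_{\rm out}=\sum_{a\ge0}P_a(H_1)Q\Psi_{\rm out}t_{\rm out}^a .
\end{align*}
This series converges geometrically, uniformly for large $n$, since $\|t_{\rm out}\|\le1/\omega(2+\varepsilon)<1$ and $\|P_a(H_1)\|\le(a+1)\{1+o(1)\}^a$. Lemma~\ref{l:prob}~c) now gives
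\begin{align*}
U_{\rm out}\approx\Psi_{\rm out},\quad Q^\top H_1V_{\rm out}\approx\Psi_{\rm out}t_{\rm out},\quad
I\approx\sum_{a\ge0}t_{\rm out}^a\Psi_{\rm out}^\top\Psi_{\rm out}t_{\rm out}^a .
\end{align*}
Multiply the last relation by $t_{\rm out}$ on both sides and subtract. This gives $\Psi_{\rm out}^\top\Psi_{\rm out}\approx I-t_{\rm out}^2$.

Combining the two kinds of columns and letting $\varepsilon\to0$, we obtain $Q^\top H_1V\approx Ut$ and $U^\top U\approx I-t^2$. Then \eqref{eq:eig} gives $\tA U\approx Ut^{-1}$. It also gives $Bt\mathbf x=(I-QQ^\top)H_1V$. So $B$ is bounded and $H_1V\approx QUt+B(I+t^2)$.

Substituting $V=QU+Bt$ in the last relation yields $B\approx H_1QU+X_0t$ with $X_0$ bounded. Put $X_1=Q^\top H_1B-U$. Since $Q^\top H_1Q\approx0$ and $Q^\top H_1^2Q\approx I$, we have both $X_1t\approx0$ and $X_1\approx Q^\top H_1X_0t$. Use the first relation on the columns with $t_i>\eta$, and the second on the others. This gives $\limsup\|X_1\|\le C\eta$ for every $\eta>0$, so $X_1\approx0$.

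Likewise, $X_2=B^\top B-I$ satisfies $tX_2t=I-U^\top U-t^2\approx0$ and $X_2\approx(B^\top X_0-t)t$. As $X_2$ is symmetric, the same splitting gives $X_2\approx0$.

\emph{Part c).} The function $h-\xi(h)$ is 1-Lipschitz and equals $t_i$ at $\hat h_i$. Comparing entries in an eigenbasis of $\tA$ gives
$\|\tA^\flat U_r-U_rt_{[r]}\|_F\le\|\tA U_r-U_rt_{[r]}^{-1}\|_F=o(\sqrt r)$.
For the second claim we first show that
\begin{align}\label{eq:complete}
U_rU_r^\top\approx\chi(\tA).
\end{align}

We have $(\omega(z)-h)^{-1}=\int(z-x)^{-1}d\nu_h(x)$ for a probability measure $\nu_h$. Outside $[-2,2]$, this measure has an atom of mass $1-h^{-2}$ at $h+1/h$ if $|h|>1$, and no other mass. Put $\bar f(h)=\int f\,d\nu_h$. By \eqref{eq:res}, the relation $Q^\top f(H)Q\approx\bar f(\tA)$ holds for resolvents. Hence it holds for all continuous $f$ vanishing at infinity, and it is trivial for constants.

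It also holds for $\arctan x=-\int_1^\infty\operatorname{Re}(\mathrm iu-x)^{-1}du$, by dominated convergence. Indeed, both $Q^\top(\mathrm iu-H)^{-1}Q$ and $(\omega(\mathrm iu)-\tA)^{-1}$ are within $C/u^2$ of $(\mathrm iu-\tA)^{-1}$. So the relation holds for every continuous $f$ with finite limits at $\pm\infty$.

Take $f$ to increase from 0 to 1 on $[2+\varepsilon/2,2+\varepsilon]$ and to be constant on either side. Then $|\bar f-\chi|\le C\sqrt\varepsilon$. Since $x_{q+1}\le\|H_1\|$, eventually $\|Q^\top f(H)Q-UU^\top\|\le\|U_{\rm in}\|^2\le C\sqrt\varepsilon$. Thus $UU^\top\approx\chi(\tA)$. By a), $t_i\to1$ uniformly for $i>r$, so b) gives $U\approx(U_r,0)$. This proves \eqref{eq:complete}.

The matrix $\Delta=\xi(\tA)-U_rt_{[r]}^{-1}U_r^\top$ is symmetric, and $\Delta\simeq\tA\{\chi(\tA)-U_rU_r^\top\}$ by b). Fix $a\ge6$, and let $P$ be the spectral projection of $\tA$ on $(a,\infty)$. Its rank is at most $r$. Since $\|(I-P)\tA\|_F^2=\mathcal O(r)$, relation \eqref{eq:complete} gives $(I-P)\Delta\simeq0$. It remains to bound $P\Delta P$.

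Let $V_c$ contain the last $m-r$ eigenvectors of $H$. Their eigenvalues form a diagonal matrix $\mathbf x_c\preceq3I$. With $U_c=Q^\top V_c$,
\begin{align*}
I-U_rU_r^\top=U_cU_c^\top,\qquad\tA PU_c-PU_c\mathbf x_c=-PQ^\top H_1V_c .
\end{align*}
Solving the second equation entrywise gives $\|\tA PU_c\|_F\le6\sqrt r$. Writing its solution as $-\int_0^\infty e^{-u\tA}PQ^\top H_1V_ce^{u\mathbf x_c}du$ gives $\|PU_c\|\le3/(a-3)$. Since $|\xi(h)-h|\le1/a$ for $h>a$,
\begin{align*}
\|P\Delta P\|_F\le\|\tA PU_c\|_F\|PU_c\|+\sqrt r/a+o(\sqrt r)\le\{C/a+o(1)\}\sqrt r .
\end{align*}
Letting $a\to\infty$ completes the proof.
\end{proof}

The next lemma will be applied twice, once in the space of the variables and once in that of the observations. Put $\xi_i=t_i^{-1}-t_i$ for $i\le r$ and $\xi_i=0$ for $i>r$. Let $\alpha_k=\sum_{j>k}\xi(h_j)$, and note that $\alpha_k^2\le r\rho_k$.

\begin{lemma}\label{l:alg}
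Let $E$ and $\bar B$ have $q$ columns, with $E^\top E\approx I$, $\bar B^\top\bar B\approx I$ and $E^\top\bar B\approx0$. Let $w_1,\ldots,w_q$ be the columns of $W=EU+\bar Bt$, and let $\Pi_k$ project orthogonally onto the span of the first $k$. Put
\begin{gather*}
\cA=E\tA E^\top,\qquad\cA^\flat=E\tA^\flat E^\top,\qquad F=EU_rt_{[r]}-\bar B_r(I-t_{[r]}^2),\\
C_k=\cA-\sum_{i\le k}\xi_iw_iw_i^\top,\qquad D_k=\cA-\Pi_k\cA\Pi_k .
\end{gather*}
There is a matrix $\Delta_E\simeq0$ of rank at most $2r$ such that, uniformly in $k\le K_n$,
\begin{align}
C_k&=\cA^\flat+W_rF^\top-\bar B_rU_r^\top E^\top+\sum_{i>k}\xi_iw_iw_i^\top+\Delta_E,\label{eq:C}\\
\|D_k-C_k\|_F^2&=o(\rho_k+r),\label{eq:CD}\\
\|D_k\|_F^2&=\rho_k-\|A_2\|_F^2+o(\rho_k+r),\label{eq:D}\\
\tr D_k&=\{1+o(1)\}\alpha_k+\mathcal O(\sqrt{qr}).\label{eq:trD}
\end{align}
\end{lemma}

\begin{proof}
For vectors $u,b$, a scalar $\tau>0$ and $w=u+\tau b$,
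\begin{align*}
\tau^{-1}uu^\top-(\tau^{-1}-\tau)ww^\top=w\{\tau u-(1-\tau^2)b\}^\top-bu^\top .
\end{align*}
Together with Lemma~\ref{l:det}~c), this gives \eqref{eq:C} with $\Delta_E=E\Delta E^\top$.

Lemma~\ref{l:det} and $U\approx(U_r,0)$ give
\begin{gather*}
W^\top W\approx I,\qquad W^\top F\approx0,\qquad F^\top F\approx I-t_{[r]}^2,\\
\cA^\flat W\simeq(EU_rt_{[r]},0),\qquad\cA^\flat\bar B\simeq0 .
\end{gather*}
Hence $C_rW\simeq(F,0)$ and $W^\top C_rW\simeq0$.

Now expand $\|C_r\|_F^2$ using \eqref{eq:C}, with sums over $i\le r$ and up to errors $o(r)$. Each of $W_rF^\top$ and $\bar B_rU_r^\top E^\top$ has squared norm $\sum(1-t_i^2)$. Their inner product is $\sum t_i^2(1-t_i^2)$, and so is $\langle\cA^\flat,W_rF^\top\rangle$. The remaining inner product is zero. The cross terms cancel, leaving
\begin{align*}
\|C_r\|_F^2=\|\tA^\flat\|_F^2+2\sum_{i\le r}(1-t_i^2)+o(r)=\rho_*-\|A_2\|_F^2+o(r).
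\end{align*}
The last step uses (F4), Lemma~\ref{l:det}~a) and \eqref{eq:ell}. The same facts give $\xi_i=\xi(h_i)+o(1+\xi(h_i))$ uniformly in $i\le r$.

Write $C_k=C_r+X_k$, where $X_k=\sum_{i>k}\xi_iw_iw_i^\top$, and let $\beta_k=\sum_{i>k}\xi_i^2$. Then $\beta_k=\rho_k-\rho_*+o(\rho_k+r)$. Since $W^\top W\approx I$, we have $\|X_k\|_F^2=\{1+o(1)\}\beta_k$, and $\Pi_k(w_{k+1},\ldots,w_q)\approx0$ uniformly in $k$. So $\|\Pi_kX_k\Pi_k\|_F^2=o(\beta_k)$ and $\tr(\Pi_kX_k)=o(\sum_{i>k}\xi_i)$.

From $W^\top C_rW\simeq0$ we get $\Pi_kC_r\Pi_k\simeq0$ and $\langle C_r,X_k\rangle=o(\sqrt{r\beta_k})$. As $D_k=C_k-\Pi_kC_k\Pi_k$, relations \eqref{eq:CD} and \eqref{eq:D} follow. Finally, $C_r-\Pi_kC_r\Pi_k$ has rank $\mathcal O(q)$ and Frobenius norm $\mathcal O(\sqrt r)$, which gives \eqref{eq:trD}.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{t:main}]
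Put $\theta_k=1+\alpha_k/\sqrt{Np}$ and $R_k=\rho_k/\theta_k^2$. If $\rho_k\le m$, then $\alpha_k^2\le r\rho_k$ gives $\theta_k=1+o(1)$. If $\rho_k>m$, then $R_k\ge\{1-o(1)\}m$, because $\rho/\{1+\sqrt{r\rho/(Np)}\}^2$ increases in $\rho$. Hence, uniformly in $k$,
\begin{align}\label{eq:Rrho}
\min(R_k,m)=\{1+o(1)\}\min(\rho_k,m).
\end{align}
Without using $\kappa\to\infty$, we shall prove that, uniformly in $k\le K_n$,
\begin{align}\label{eq:both}
L_k=R_k+o(R_k+r),\qquad g_k+2k=R_k+o(R_k+k+r).
\end{align}

\emph{The loss.} The vector $\Sigma^{1/2}\hat u_i$ is proportional to column $i$ of
\begin{align}\label{eq:W}
W=\Sigma Y^\top V(I+st^{-1})^{-1}.
\end{align}
Let $E$ have first block $G^{-1/2}$ and second block zero, so that $\cA=A_1\oplus0$. Put $\bar B=(W-EU)t^{-1}$. We check the conditions of Lemma~\ref{l:alg}.

Since $Y_1^\top V=G^{1/2}U$, the first block of $\bar B$ is
\begin{align*}
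\{(G^{1/2}-G^{-1/2})U+sG^{-1/2}(\tA U-Ut^{-1})\}(t+sI)^{-1}\approx0 .
\end{align*}
The second block is $(I+sA_2)Y_2^\top V(t+sI)^{-1}\approx Y_2^\top V(t+sI)^{-1}$.

To find its Gram matrix, note that $Y_2Y_2^\top B=\{(1+s^2)I+sH_0\}B$, because $Q^\top B=0$. Lemma~\ref{l:det}~b) gives $Q^\top H_0B\approx U$ and $B^\top H_0Bt=B^\top H_0(V-QU)\approx2t^2$. Substituting $V=QU+Bt$ and using Lemma~\ref{l:prob}~b),
\begin{align*}
V^\top Y_2Y_2^\top V={}&s^2\{I-t^2+o(1)\}+s\{I-t^2+o(1)\}t+st\{I-t^2+o(1)\}\\
&+(1+s^2)t\{I+o(1)\}t+st\{2t^2+o(1)\},
\end{align*}
where each $o(1)$ is a matrix tending to zero in norm. The main terms sum to $(t+sI)^2$. The matrices $t$, $s(t+sI)^{-1}$ and $t(t+sI)^{-1}$ are contractions. So the errors vanish after multiplication by $(t+sI)^{-1}$ on both sides. Thus $\bar B^\top\bar B\approx I$ and $E^\top\bar B\approx0$, as required.

Pad $A_2$ with zeros and put $D=A-\Pi_kA\Pi_k=D_k+A_2-\Pi_kA_2\Pi_k$. By \eqref{eq:A2}, $\Pi_kA_2\Pi_k\simeq0$. Also $\langle A_2,\cA^\flat\rangle=0$, and $D_k-\cA^\flat$ has rank at most $2K_n$. Therefore
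\begin{align*}
|\langle A_2,D_k\rangle|\le\sqrt{2K_n}\,\|A_2\|\,\|D_k-\cA^\flat\|_F=o(\rho_k+r).
\end{align*}
Lemma~\ref{l:alg} now gives
\begin{align}\label{eq:Dfull}
\|D\|_F^2=\rho_k+o(\rho_k+r),\qquad\tr D=\{1+o(1)\}\alpha_k+\mathcal O(\sqrt{qr}).
\end{align}
Since $\Sigma-\Pi_k\Sigma\Pi_k=I-\Pi_k+sD$, formula \eqref{eq:lossPi} becomes
\begin{align*}
L_k=\frac p{p-k}\cdot\frac{\|D\|_F^2-(\tr D)^2/(p-k)}{\{1+s\tr D/(p-k)\}^2}.
\end{align*}
Here $(\tr D)^2/m=o(\rho_k+r)$, and the denominator is $\{1+o(1)\}\theta_k^2$. This proves the first half of \eqref{eq:both}.

\emph{The statistic.} Now apply Lemma~\ref{l:alg} with $E=Q$ and $\bar B=B$, so that $W=V$ and $H=H_1+\cA$. Write $\epsilon_k$ for terms that are $o(\rho_k+k+r)$ uniformly in $k$. Since $\Pi_kD_k\Pi_k=0$,
\begin{align*}
\sum_{i>k}x_i^2=\|H-\Pi_kH\Pi_k\|_F^2
=\|H_1\|_F^2-\|\Pi_kH_1\Pi_k\|_F^2+2\langle H_1,D_k\rangle+\|D_k\|_F^2 .
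\end{align*}
Lemma~\ref{l:det}~b) gives $V^\top H_1V\approx2t$. Hence $\|\Pi_kH_1\Pi_k\|_F^2=4\sum_{i\le k}t_i^2+\epsilon_k$ and $\langle H_1,X_k\rangle=2\sum_{k<i\le r}(1-t_i^2)+\epsilon_k$. It also gives $F^\top H_1V_r\approx-(I-t_{[r]}^2)$ and $U_r^\top Q^\top H_1B_r\approx I-t_{[r]}^2$. The matrix $D_k-C_k$ has rank at most $k$, so \eqref{eq:C} and \eqref{eq:CD} yield
\begin{align*}
\langle H_1,D_k\rangle=\langle H_1,\cA^\flat\rangle-2\sum_{i\le k}(1-t_i^2)+\epsilon_k .
\end{align*}
For $k>r$ we have used that $t_i\to1$ when $i>r$. The $t_i$ now cancel:
\begin{align}\label{eq:cancel}
\sum_{i>k}x_i^2=\|H_1\|_F^2+2\langle H_1,\cA^\flat\rangle+\|D_k\|_F^2-4k+\epsilon_k .
\end{align}

Let $A_{01}$ be the first block of $A_0$, and put $\cA_0=Y_1A_{01}Y_1^\top$. Then $H_1+\cA_0=H_0+YA_0Y^\top$ and $\|\cA_0\|_F^2=\|A_{01}\|_F^2+o(r)$. The difference $\cA^\flat-\cA_0$ equals $QXQ^\top$, where $X$ has rank at most $2r$ and $\|X\|_F^2=\mathcal O(r)$. Since $Q^\top H_1Q\approx0$, its inner product with $H_1$ is $o(r)$.

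By Lemma~\ref{l:prob}~d), the first two terms on the right of \eqref{eq:cancel} therefore sum to $m(1+y)+\|A_2\|_F^2+o(r)$. With \eqref{eq:D},
\begin{align}\label{eq:sumx}
\sum_{i>k}x_i^2=m(1+y)+\rho_k-4k+\epsilon_k .
\end{align}
Similarly, Lemma~\ref{l:prob}~d) and \eqref{eq:trD} give
\begin{align}\label{eq:a}
a:=\sum_{i>k}(x_i+\sqrt y)=\{1+o(1)\}\alpha_k+\mathcal O(k+\sqrt{qr}).
\end{align}
Put $\vartheta=1+\sqrt y\,a/(m-k)=\{1+o(1)\}\theta_k$. Substituting $N\phi_i(S)=M+\sqrt{mM}(x_i+\sqrt y)$ in \eqref{eq:gv} gives
\begin{align*}
\frac{m-k}{y(M-k)}\vartheta^2g_k
&=\sum_{i>k}(x_i+\sqrt y)^2-\frac{a^2}{m-k}-\frac{(m-k)^2}{y(M-k)}\vartheta^2\\
&=\sum_{i>k}x_i^2-m(1+y)+2k+\mathcal O\Big(\frac{k^2+a^2}m\Big)
=\rho_k-2k+\epsilon_k .
\end{align*}
Thus $g_k=(\rho_k-2k+\epsilon_k)/\theta_k^2$. The two cases considered before \eqref{eq:Rrho} show that $2k(1-\theta_k^{-2})=o(R_k+k)$. This proves the second half of \eqref{eq:both}.

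\emph{Conclusion.} Let $j_1$ be the number of $h_j$ exceeding 1. By \eqref{eq:tail}, $j_1\le\kappa$ and $|\sum_{j>j_1}h_j|\le\kappa$. So $NT_{j_1}(\Sigma)\le\{1+o(1)\}\sum_{j>j_1}h_j^2$. Since $\ell(h)\ge1$ for $h>1$,
\begin{align}\label{eq:kr}
\kappa\le j_1+NT_{j_1}(\Sigma)\le\{1+o(1)\}\rho_* .
\end{align}
Under Assumption~\ref{a:kappa}, take $r=\lceil5\kappa\rceil$. Then $r=\mathcal O(R_k)$ uniformly in $k$. The theorem follows from \eqref{eq:Rrho} and \eqref{eq:both}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:dim}]
By \eqref{eq:tail}, $\rho_k\le2\kappa$ for $k\ge k_0$. In case i), \eqref{eq:both} gives $g_r\to_p-\infty$ for every sequence $r\to\infty$ with $r=o(m)$. So $\mathbb P(\hat d\le r)\to1$ for all such sequences, which means that $\hat d$ is tight.

In case ii), take $r=\lceil5\kappa\rceil$. We have $\rho_*/2\le d^*\le\lceil\kappa\rceil$, and \eqref{eq:kr} gives the stated bounds. Fix $\varepsilon\in(0,1)$. For $k\le(1-\varepsilon)d^*$ we have $\rho_k\ge\rho_{d^*-1}>2d^*-2$. So \eqref{eq:Rrho} and \eqref{eq:both} give $g_k\ge\{2\varepsilon-o(1)\}d^*$ uniformly over these $k$. For $k=\lceil(1+\varepsilon)d^*\rceil$ we have $\rho_k\le2d^*$, so $g_k\le-\{2\varepsilon-o(1)\}d^*$. Hence $\hat d/d^*\to_p1$.

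For case iii) we change notation. Fix $\varepsilon\in(0,1/12)$ so small that $\kappa\ge10\varepsilon m$ eventually, and smaller than the absolute constants needed below. Let $j=\lfloor\varepsilon m\rfloor$, and write $N'=N-j$, $p'=p-j$, $m'=m-j$ and $M'=M-j$. Take $\Sigma$ diagonal, and scale it so that $\Lambda=\diag(\lambda_{j+1},\ldots,\lambda_p)$ has trace $p'$. Then $\tau=T_j(\Sigma)$ satisfies $N\tau\ge9\varepsilon m$ and $\|\Lambda\|_F^2=p'(1+\tau)$. Put $\beta=\sqrt{Np(1+\tau)}$ and $l_i=N\phi_i(S)$.

Compress $Z\Sigma Z^\top$ to the orthogonal complement of the first $j$ columns of $Z$. This is the Schur complement device of \citet{Schott}. The result is $\tilde Z\Lambda\tilde Z^\top$, with $\tilde Z$ standard normal of size $N'\times p'$. Its positive eigenvalues $\tilde l_1\ge\cdots\ge\tilde l_{m'}$ satisfy $l_i\ge\tilde l_i\ge l_{i+j}$. Let $\bar l$ be their mean, and put $\mathcal V=\sum_i(\tilde l_i-\bar l)^2$.

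Wishart moments give $\bar l=M'+\mathcal O_p(\beta/m)$, so that $\bar l/M'\to_p1$, and
\begin{align*}
\mathbb E\mathcal V=N'p'\{m'+N'\tau+(1-2/m')(1+\tau)\}.
\end{align*}
The gradient of $\mathcal V$ is $4(\tilde Z\Lambda\tilde Z^\top-\bar lI)\tilde Z\Lambda$, so $\|\nabla\sqrt{\mathcal V}\|_F\le2\|\tilde Z\Lambda\|_F$. By the Poincar\'e inequality, $\operatorname{Var}\sqrt{\mathcal V}\le4\beta^2=o(\mathbb E\mathcal V)$. Therefore
\begin{align}\label{eq:V}
\mathcal V=\{1+o_p(1)\}N'p'(m'+N'\tau).
\end{align}

From here on, all statements hold outside an event of vanishing probability. We have
\begin{align}\label{eq:two}
\tilde l_1\le M+C\{N(\lambda_j-1)+\beta\},\qquad l_j\ge M+N(\lambda_j-1)/2-C\beta .
\end{align}
The first bound follows from (F3) if $p\ge N$, and from $\tilde l_1\le\lambda_j\|\tilde Z\|^2$ and (F1) otherwise. For the second, compress $Z\Sigma Z^\top$ to the span of the first $j$ columns of $Z$. Two uses of (F3) give
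$l_j\ge\lambda_j(N-C\sqrt{jN})+p'-C(\sqrt j\|\Lambda\|_F+j\lambda_j)$,
which suffices because $\varepsilon$ is small.

Suppose that $k=\hat d\le\eta m$, where $\eta\le\varepsilon/3$. By \eqref{eq:gv}, $v_k\le\{1+o(1)\}y$. Let $\bar l_k$ be the mean of $l_{k+1},\ldots,l_m$. Chebyshev's inequality gives $l_j\le\bar l_k(1+C_\varepsilon\sqrt y)$, where $C_\varepsilon$ denotes constants depending only on $\varepsilon$. Interlacing and the Cauchy--Schwarz inequality give
\begin{align*}
\bar l\ge\frac1{m'}\sum_{i>j}l_i\ge\bar l_k\Big(1-\frac{\sqrt{jmv_k}}{m'}\Big)\ge\bar l_k(1-\sqrt y/2).
\end{align*}
Hence $l_j\le M+C_\varepsilon\beta$, and \eqref{eq:two} yields $\tilde l_1-\bar l\le C_\varepsilon\beta$.

Deleting $\tilde l_1,\ldots,\tilde l_k$ does not increase the mean. It reduces the centered sum of squares by at most $2k(\tilde l_1-\bar l)^2\le C_\varepsilon\eta\mathcal V$. Moreover, $m'+N'\tau\ge(1+7\varepsilon)m$. So for small enough $\eta$, \eqref{eq:V} shows that the squared coefficient of variation $\tilde v$ of $\tilde l_{k+1},\ldots,\tilde l_{m'}$ is at least $(1+6\varepsilon)y$.

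On the other hand, take any $\alpha>0$. Match $\tilde l_i$ with $l_i$ if $\alpha\tilde l_i\ge1$, and with $l_{i+j}$ otherwise. This matching is injective, so interlacing gives
$\sum_{k<i\le m'}(\alpha\tilde l_i-1)^2\le\sum_{k<i\le m}(\alpha l_i-1)^2$.
Minimizing over $\alpha$, we get
\begin{align*}
(m'-k)\frac{\tilde v}{1+\tilde v}\le(m-k)\frac{v_k}{1+v_k}.
\end{align*}
But since $y\le1$, the ratio of the left side to the right side is at least $(1-2\varepsilon)(1+6\varepsilon)/(1+3\varepsilon)-o(1)$. This eventually exceeds 1. The contradiction shows that $\mathbb P(\hat d\le\eta m)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:oracle}]
By Theorem~\ref{t:dim}, $\hat d\to\infty$ and $\hat d\asymp\kappa$. Since $g_{\hat d}\le c<g_{\hat d-1}$, Theorem~\ref{t:main} gives $\rho_{\hat d}\le\{2+o(1)\}\hat d$ and $\rho_{\hat d-1}\ge\{2-o(1)\}\hat d$. If $h_{\hat d}\le\hat d^{1/4}$, then $\rho_{\hat d}\ge\rho_{\hat d-1}-\hat d^{1/2}$. Otherwise $\rho_{\hat d}\ge\hat d\,\ell(h_{\hat d})\ge2\hat d-\hat d^{1/2}$. In both cases $L_{\hat d}\sim\rho_{\hat d}\sim2\hat d\sim2d^*$.

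Since $j_1\le\kappa\le K_n$, we also have $\min_{k\le K_n}L_k\sim\rho_*$. It thus suffices to show that $\rho_*\ge50k/27$ for $k=d^*-1$. For this $k$ we have $\rho_k>2k$.

If $h_{k+1}\le1$, then $\rho_*=\rho_k>2k$. Otherwise put $v=h_{k+1}^{-2}\in(0,1)$. The function $\ell$ increases on $[0,\infty)$, so $a:=\sum_{j\le k}\ell(h_j)\ge k(2-v)$. The ratio $\ell(h)/h^2$ is nonincreasing, so $\ell(h_j)\ge v(2-v)h_j^2$ for $j>k$. As $\sum_{j>k}h_j^2>2k-a$ and $v(2-v)\le1$,
\begin{align*}
\rho_*\ge a+v(2-v)(2k-a)\ge k(2-v)(1+v^2)
=k\Big\{\frac{50}{27}+\Big(v-\frac13\Big)^2\Big(\frac43-v\Big)\Big\}.
\end{align*}
This proves the inequality.

For sharpness, take $\lambda_1=\cdots=\lambda_d=1+\sqrt3s$ and $\lambda_j=1$ for $j>d$. Uniformly in $k<d$, $NT_k(\Sigma)=\{3+o(1)\}(d-k)$. So eventually $k_0=\kappa=d$ and $\sigma^2=1$. For $k\le d$ we have $\rho_k=5k/3+3(d-k)$. Hence $d^*=\lceil9d/10\rceil$ and $\rho_*=5d/3$, so $2d^*/\rho_*\to27/25$.
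\end{proof}

\begin{proof}[Proof of Corollary \ref{c:pen}]
By Theorem~\ref{t:main}, the criterion equals $\{1+o(1)\}(L_k+\varepsilon k)$ uniformly in $k\le K_n$. Compare $\tilde d$ with $j_1$, and use $L_{j_1}\sim\rho_*$ and $j_1\le\rho_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:est}]
Let $k=\hat d$. Eventually $k\le r$ and $\rho_k=\mathcal O(r)$. By \eqref{eq:a},
\begin{align*}
\hat\sigma^2-1=\frac{M\vartheta}{M-k}-1=\mathcal O\Big(\sqrt{\frac{qr}{Np}}\Big)=o\Big(\frac s{(1+s)^2}\Big).
\end{align*}
Note that $z(h)=1+s^2+s(h+1/h)$, and that $1\le z(h)/z(1)\le h$ for $h\ge1$. The inverse of $h+1/h$ has modulus of continuity at most $C(u+\sqrt u)$. Hence, uniformly in $i\le k$,
\begin{align*}
\check h_i-\hat h_i=o\{z(\hat h_i)/z(1)\}=o(\hat h_i).
\end{align*}
With $w_i$ the columns of \eqref{eq:W},
\begin{align}\label{eq:plug}
(\hat\sigma^2\Sigma^{1/2}\hat\Omega\Sigma^{1/2}-I)/s=A-\sum_{i\le k}\check\xi_iw_iw_i^\top,
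\qquad\check\xi_i=\frac{b(\check h_i)(1+s\hat h_i)^2}{s\phi_i(S)} .
\end{align}
Replacing $\check h_i$ by $\hat h_i$ turns $\check\xi_i$ exactly into $\xi_i$. Furthermore, $\phi_i(S)\sim z(\hat h_i)$ and
\begin{align*}
\frac{(1+sh)^2}{s\,z(h)}\,|b'(h)|\le\frac2{h^2}+\frac{z(1)}{z(h)} .
\end{align*}
The mean value theorem gives $\max_i|\check\xi_i-\xi_i|\to0$.

So the matrix in \eqref{eq:plug} is $\simeq C_k+A_2\simeq D$. By \eqref{eq:Dfull}, its squared Frobenius norm is $\rho_k+o(r)$. Removing the factor $\hat\sigma^2$ multiplies this matrix by $1+o(1)$ and adds $(\hat\sigma^{-2}-1)I/s$, whose squared Frobenius norm is $\mathcal O(qr/p)=o(r)$. Therefore $\tr\{(\hat\Omega\Sigma-I)^2\}\sim s^2\rho_{\hat d}\sim2p\hat d/N$. The last claim follows from \eqref{eq:quad} and Theorem~\ref{t:oracle}.
\end{proof}

\end{document}
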